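# On the Extreme Points of the Chvátal-Gomory Closure of Unbounded Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chvátal-Gomory closure of a rational polyhedron, or of a compact convex set, has rational vertices. We ask whether the same holds for the extreme points of the closure of an arbitrary pointed polyhedron. It does in dimension at most two. In higher dimension, every irrational pointed polyhedral cone is the recession cone of a polyhedron whose closure has an irrational, non-isolated extreme point. However, the extreme points never leave the field generated by the data, so there are only countably many. This remains true after any number of rounds if the integer hull is full-dimensional. We also prove that the closure is a polyhedron whenever each unbounded edge of irrational direction contains an integer point. For almost every constraint matrix, and every right-hand side giving a full-dimensional closure, this condition is necessary and all exposed points are rational. Finally, we characterize the matrices for which all extreme points are rational for almost every right-hand side.

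**Keywords:** Chvátal-Gomory closure · Irrational polyhedra · Extreme points · Polyhedrality.

## 1 Introduction

The closure of a family of cutting planes determines the bound that one round of those cuts can give. For Chvátal-Gomory (CG) cuts, much is known about when the closure is a rational polyhedron. This paper describes the closure of a polyhedron when it is not.

We identify the inequality $\alpha x\le\beta$ with the vector $z=(\alpha,\beta)\in\mathbb R^{n+1}$ and with its slack $z(x)=\beta-\alpha x$. The *slope* of $z$ along $r$ is $z'(r)=-\alpha r$. Following Zhu [12], for $A\subseteq\mathbb R^{n+1}$ we write
$$\mathcal I(A)=\{x\in\mathbb R^n\mid z(x)\ge0\text{ for all }z\in A\}.$$

**Definition 1.** For a nonempty closed convex set $K\subseteq\mathbb R^n$, let
$$D(K)=\{z\in\mathbb R^{n+1}\mid \inf\nolimits_K z>-1\}.$$
The integer points of this convex set are the *CG cuts* of $K$. The *CG closure* is $K^{CG}=K\cap\mathcal I(D(K)\cap\mathbb Z^{n+1})$. We set $\emptyset^{CG}=\emptyset$, $K^{(0)}=K$ and $K^{(k)}=(K^{(k-1)})^{CG}$.

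Schrijver [11] proved that the closure of a rational polyhedron is a rational polyhedron. Dunkel and Schulz [6] obtained the same conclusion for all polytopes, and Dadush, Dey and Vielma [4] for all compact convex sets; see also Braun and Pokutta [2]. Zhu [12] treated certain irrational polyhedra whose unbounded facets have rational normals. He later showed [13] that a nonempty closure of the sum of a compact convex set and a closed convex cone is a rational polyhedron exactly when the cone is rational polyhedral.

The obstruction in the last result lies at infinity: a nonempty closure inherits the recession cone. One might therefore expect each bounded part of the closure to look as it does in the compact case. This suggests a question that we have not seen asked.

> Are the extreme points of the CG closure of an unbounded irrational polyhedron rational? If not, how wild can they be?

For general convex sets, anything can happen.

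**Example 1.** Let $S\subseteq\mathbb R^k$ be nonempty, compact and convex, and let
$$K=\{(u,t,y)\in\mathbb R\times\mathbb R\times\mathbb R^k\mid \tfrac12\le u\le t+\tfrac12,\ y\in tS\}.$$
Then
$$K^{CG}=\{(u,t,y)\mid 1\le u\le t,\ y\in tS\}=\{(1,1)\}\times S+\operatorname{rec}K .$$
Indeed, $u\ge1$ and $u\le t$ are CG cuts. Conversely, let $z=(\alpha,\beta)$ be a cut and let $q=z'(1,0,0)\in\mathbb Z$. For $s\in S$, both $(0,1,s)$ and $(1,1,s)$ are recession directions, so $z(1,1,s)\ge\beta+\max\{0,q\}$. This integer is at least $z(\frac12,0,0)>-1$, so it is nonnegative.

Thus $S$ appears as a face of the closure. If $S$ is a disc, the closure is curved. If $S=[\sqrt2,2]$, then $K$ and $K^{CG}$ are polyhedra in $\mathbb R^3$, and $K^{CG}$ has the vertex $(1,1,\sqrt2)$.

From now on, $P$ is a nonempty pointed polyhedron in $\mathbb R^n$ with real data, and faces are nonempty. A ray is *rational* if it contains a nonzero rational vector. A pointed polyhedral cone is rational if all its extreme rays are. An *irrational edge* is an unbounded edge whose direction is not rational.

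Our first result answers the question in terms of the recession cone.

**Theorem 1.** *Let $C\subseteq\mathbb R^n$ be a pointed polyhedral cone.*

*(a) Suppose $C$ is rational or $n\le2$. If $\operatorname{rec}P=C$, then all extreme points of $P^{CG}$ are rational, and each bounded set contains finitely many of them.*

*(b) Otherwise there is a polyhedron $P$ with $\operatorname{rec}P=C$ and full-dimensional integer hull such that $P^{CG}$ has an irrational extreme point that is a limit of other extreme points.*

In spite of (b), Schrijver's theorem has a counterpart over every real field.

**Theorem 2.** *Let $P$ be defined over a subfield $\mathbb F$ of $\mathbb R$.*

*(a) For each face $F$ of $P$ and each $x\in\operatorname{relint}F$, the set $P^{CG}\cap F$ coincides near $x$ with a polyhedron defined over $\mathbb F$.*

*(b) If $k=1$, or if $k\ge2$ and $P^{(k-1)}$ is full-dimensional, then every extreme point of $P^{(k)}$ lies in $\mathbb F^n$.*

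The data of $P$ generate a countable field, so these closures have countably many extreme points. For algebraic data, the extreme points are algebraic.

Next we decide polyhedrality for almost all constraint matrices.

**Theorem 3.** *(a) If every irrational edge of $P$ contains an integer point, then $P^{CG}$ is obtained from $P$ by adding finitely many CG cuts, and its vertices are rational.*

*(b) Suppose that $P^{CG}$ is full-dimensional and that*

*(H) no nonzero $\alpha\in\mathbb Z^n$ with $\sup_{x\in P}\alpha x<\infty$ is orthogonal to an irrational extreme ray of $\operatorname{rec}P$.*

*Then all exposed points of $P^{CG}$ are rational. Moreover, $P^{CG}$ is a polyhedron if and only if every irrational edge of $P$ contains an integer point.*

When there are no irrational edges, part (a) is the known result of [6, 11, 13] for pointed polyhedra. Condition (H) always holds in the plane. It also holds for almost every constraint matrix, since generically no $n-1$ rows span a space containing a nonzero integer vector. Example 1 with $S=[\sqrt2,2]$ shows that both conclusions of (b) can fail without (H).

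Finally, fix $M\in\mathbb R^{m\times n}$ of rank $n$ with nonzero rows $M_i$, and let $P_d=\{x\mid Mx\le d\}$. Let $B$ be the cone generated by the rows, and let $U_i$ be the smallest rational subspace containing $M_i$. Call row $i$ *regular* if $U_i\cap B$ spans $U_i$.

**Theorem 4.** *All extreme points of $P_d^{CG}$ are rational for almost every $d\in\mathbb R^m$ if and only if every row is regular. More precisely:*

*(a) Suppose every row is regular and no equation $M_ix=d_i$ has a rational solution. Then $P_d^{CG}\subseteq\operatorname{int}P_d$, and $P_d^{CG}$ meets every rational polytope in a rational polytope.*

*(b) If row $i$ is not regular, then $P_d^{CG}$ meets the hyperplane $M_ix=d_i$ for all $d$ in a nonempty open set. For almost all of these $d$ it has an irrational extreme point.*

The use of Kronecker's theorem to lift cuts from a face comes from [2, 4, 12]; see [3] for this hereditary property in other closures. Integer hulls of unbounded irrational sets are studied in [5, 9]. Our main additional tool is a density lemma that describes the limits of cuts on a face.

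Section 2 develops these tools. Section 3 proves Theorem 2, and Section 4 proves Theorems 3, 1 and 4.

## 2 The Closure along a Face

Every CG cut of $K$ has nonnegative slope along $\operatorname{rec}K$ and holds at the integer points of $K$. We also use the following fact: if the restrictions of some integer affine functions to a rational affine subspace form a bounded set, then that set is finite.

### 2.1 Limits of Cuts

We need the following consequence of the description of maximal lattice-free sets.

**Lemma 1 ([8, 1]).** *Let $E\subseteq\mathbb R^d$ be an affine subspace spanned by integer points. Let $Y$ be a convex set with $\operatorname{aff}Y=E$ and no integer point. Then some integer linear function is bounded on $Y$ and not constant on $E$.*

**Lemma 2.** *Let $D\subseteq\mathbb R^d$ be convex, let $Z\subseteq D\cap\mathbb Z^d$, and let $\rho$ be a linear map with $\rho(Z)$ bounded. Then $Z$ is covered by finitely many affine subspaces $E_j$, each spanned by points of $Z$, such that*
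$$\rho(D\cap E_j)\subseteq\operatorname{cl}\rho(D\cap\mathbb Z^d).$$

*Proof.* We may assume $Z\neq\emptyset$, and we use induction on the dimension of $E=\operatorname{aff}Z$. If finitely many proper affine subspaces of $E$ cover $Z$, apply the induction hypothesis to the part of $Z$ in each of them.

Otherwise, every integer linear function that is not constant on $E$ is unbounded on $Z$. Take $q\in D\cap E$ and $0<\varepsilon<1$. Each such function is also unbounded on
$$Y=(1-\varepsilon)q+\varepsilon\operatorname{conv}Z\subseteq D .$$
By Lemma 1, $Y$ contains an integer point $y$. Since $\rho(Z)$ is bounded, $\rho(y)\to\rho(q)$ as $\varepsilon\to0$. So the single subspace $E$ suffices. □

**Proposition 1.** *Let $F$ be a face of a closed convex set $K$, and let $x\in\operatorname{relint}F$. There is a neighborhood $N\subseteq F$ of $x$ in $\operatorname{aff}F$ with these properties.*

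*(a) The cuts violated somewhere in $N$ have uniformly bounded restrictions to $\operatorname{aff}F$.*

*(b) There are finitely many affine subspaces $E_j\subseteq\mathbb R^{n+1}$, each spanned by cuts, such that*
$$K^{CG}\cap N=N\cap\bigcap\nolimits_j\mathcal I(D(K)\cap E_j).$$

*Proof.* Choose $\eta>0$ so that $F$ contains the ball of radius $2\eta$ around $x$ in $\operatorname{aff}F$. Let $N$ be the concentric ball of radius $\eta$. Suppose a cut $z$ is negative at $y\in N$. Since $z>-1$ on the ball of radius $\eta$ around $y$, we have $|z(y)|<1$, and the slopes of $z$ along unit directions of $\operatorname{aff}F$ are at most $1/\eta$ in absolute value. This proves (a).

Apply Lemma 2 to the set $Z$ of these cuts, with $D=D(K)$ and $\rho$ the restriction to $\operatorname{aff}F$. On $\operatorname{aff}F$, each element of $D(K)\cap E_j$ is a limit of cuts, so it is nonnegative on $K^{CG}\cap N$. Conversely, the sets $D(K)\cap E_j$ contain all cuts violated in $N$. □

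In particular, only finitely many cuts are violated near an interior point of $K$, as is well known [2, 4].

The next lemma is a form of the analysis of extreme rays in [12].

**Lemma 3.** *If $K^{CG}$ is full-dimensional, then each of its valid inequalities is the sum of a nonnegative combination of finitely many cuts and an inequality valid for $K$.*

*Proof.* Let $T$ be the set of unit vectors that are positive multiples of cuts or are valid for $K$. For a sequence of distinct cuts we have $\|z\|\to\infty$ and $z/\|z\|>-1/\|z\|$ on $K$. Hence $T$ is compact.

All elements of $T$ are positive at an interior point of $K^{CG}$. Therefore $0\notin\operatorname{conv}T$, and $\operatorname{cone}T$ is closed. Since $\mathcal I(T)=K^{CG}\ne\emptyset$ and $(0,1)\in T$, Farkas' lemma shows that $\operatorname{cone}T$ contains every valid inequality. □

### 2.2 Faces of a Polyhedron

**Lemma 4 (Kronecker [7]).** *Let $W$ be the smallest rational subspace containing $\pi\in\mathbb R^d$. For every $t_0$, the set $\{y-t\pi\mid y\in W\cap\mathbb Z^d,\ t\ge t_0\}$ is dense in $W$.*

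**Lemma 5.** *Let $\pi$ be valid for $P$, with $F=\{x\in P\mid\pi(x)=0\}$ nonempty. Let $W$ be the smallest rational subspace containing $\pi$. Suppose that $z\in\mathbb Z^{n+1}+W$ satisfies:*

1. *$z>-1$ at the vertices of $F$;*
2. *along each extreme ray of $\operatorname{rec}F$, either $z$ has positive slope, or $z$ and all elements of $W$ have slope zero.*

*Then there are arbitrarily small $w\in W$ such that $z+w$ agrees on $F$ with a CG cut of $P$. In particular, $z\ge0$ on $P^{CG}\cap F$.*

*Proof.* For all $w\in W$ with $\|w\|\le\varepsilon$ and $\varepsilon$ small, $z+w$ exceeds $-1$ at the vertices of $F$ and has nonnegative slope along $\operatorname{rec}F$. The function $\pi$ is positive at the other vertices of $P$ and has positive slope along the other extreme rays of $\operatorname{rec}P$. So there is $t_0$ with $z+w+t\pi\in D(P)$ for all such $w$ and all $t\ge t_0$. By Lemma 4, one of these vectors is integral. □

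For a face $F$ of $P$, let $L_F$ be the space of affine functions vanishing on $F$. Let $W_F$ be the smallest rational subspace containing $L_F$, and put
$$R_F=\{x\mid w(x)=0\text{ for all }w\in W_F\}.$$
This is the affine hull of the rational points of $\operatorname{aff}F$. When it is nonempty, $W_F$ consists of all affine functions vanishing on it. All elements of $W_F$ have slope zero along any rational ray of $\operatorname{rec}F$, since that condition defines a rational subspace containing $L_F$.

The valid inequalities with zero set $F$ in $P$ form a nonempty open subset of $L_F$. Countably many proper subspaces cannot cover it, so some such inequality lies in no rational subspace smaller than $W_F$. *Thus Lemma 5 applies to every face $F$ with $W=W_F$.*

**Lemma 6.** *Let $F$ be a face of $P$.*

*(a) If $\operatorname{rec}F$ or $\operatorname{aff}F$ is rational, then there is a finite set $A$ of cuts with $F\cap\mathcal I(A)\subseteq R_F$.*

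*(b) Every extreme point of $P^{CG}$ in $R_F\cap\operatorname{relint}F$ is rational.*

*(c) If $F$ is an irrational edge that meets $P^{CG}$, then $F$ contains an integer point.*

*Proof.* (a) In both cases, all elements of $W_F$ have slope zero along $\operatorname{rec}F$. Take a small full-dimensional simplex in $W_F$ with $0$ in its relative interior, and apply Lemma 5 to its vertices. We obtain cuts that agree on $F$ with elements of $W_F$ that positively span $W_F$. A point of $F$ satisfying these cuts lies in $R_F$.

(b) By Proposition 1(a), the cuts violated in $F$ near the point have finitely many restrictions to $R_F$. So near this point $P^{CG}\cap R_F$ is a rational polyhedron, and the point is one of its vertices.

(c) Write $F=v+\mathbb R_+r$, let $x\in P^{CG}\cap F$, and suppose $F$ has no integer point. There are three cases.

- The line $\operatorname{aff}F$ has no rational point. Since $r$ is irrational, no nonzero rational vector is orthogonal to $L_F$, so $W_F=\mathbb R^{n+1}$. Put $p=v$ and $\gamma=-\frac12$.
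- The line has a rational point $p\notin\mathbb Z^n$. Then $R_F=\{p\}$. Let $\gamma\in(-1,0)$ be the value at $p$ of some integer affine function.
- The line has an integer point $p$. Then $R_F=\{p\}$ and $v=p+\tau r$ with $\tau>0$. Put $\gamma=-1$.

In each case, for every $s>0$ there is $z\in\mathbb Z^{n+1}+W_F$ with $z(p)=\gamma$ and $z'(r)=s$. For small $s$ we have $z(v)>-1$ and $z(x)<0$. This contradicts Lemma 5. □

**Lemma 7.** *Suppose the smallest face of $P^{CG}$ containing $x$ has a rational point $p$. Then $x$ is not an accumulation point of extreme points of $P^{CG}$.*

*Proof.* Write $x=\lambda p+(1-\lambda)y$ with $y\in P^{CG}$ and $0<\lambda\le1$. Let $q$ be a positive integer with $qp\in\mathbb Z^n$. Every cut satisfies $z(p)=0$ or $z(x)\ge\lambda/q$.

Choose $\theta\in(0,1)$ with $(1-\theta)\lambda/q\ge\theta$. Cuts of the second kind hold on $x+\theta(P-x)$. Since $P$ is a polyhedron, this set is a neighborhood of $x$ in $P$. Also, the constraints of $P$ that are tight at $x$ are tight at $p$. Hence, near $x$, the set $P^{CG}$ is defined by inequalities tight at $p$. It has no extreme point there other than possibly $p$. □

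## 3 The Field of the Extreme Points

### 3.1 Outline of the Proof

Let $Q$ be a nonempty polyhedron over $\mathbb F$, and let $E$ be a rational affine subspace meeting $D(Q)$. Then $D(Q)\cap E$ is defined by finitely many strict and weak inequalities over $\mathbb F$. Its topological closure is a polyhedron over $\mathbb F$, and so is generated by finitely many points and rays over $\mathbb F$. Therefore
$$\mathcal I(D(Q)\cap E)\ \text{ is a polyhedron over }\mathbb F.\tag{1}$$
Together with Proposition 1, this proves Theorem 2(a).

For part (b) we need a property that survives iteration, because $P^{CG}$ need not be a polyhedron. Call a convex set $K$ *$\mathbb F$-generated* if $K=\operatorname{conv}(K\cap\mathbb F^n)$. The extreme points of such a set lie in $\mathbb F^n$, and polyhedra over $\mathbb F$ are $\mathbb F$-generated.

Let $H(x)$ be the smallest affine subspace over $\mathbb F$ containing $x$. Then
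$$K\text{ is }\mathbb F\text{-generated}\iff\text{each }x\in K\text{ has a neighborhood in }H(x)\text{ contained in }K.\tag{2}$$
For the forward direction, $x$ lies in the relative interior of a polytope with vertices in $K\cap\mathbb F^n$, and the affine hull of this polytope contains $H(x)$. For the converse, the $\mathbb F$-points of $H(x)$ are dense in $H(x)$.

Put $C=\operatorname{rec}P$. For a nonempty closed convex set $K\subseteq P$ with $\operatorname{rec}K=C$, and a face $G$ of $C$, define
$$K_G=\operatorname{cl}(K+\operatorname{span}G).$$
Since $K_G\subseteq P+\operatorname{span}G$, its recession cone is $C+\operatorname{span}G$. The set $D(K_G)$ consists of the elements of $D(K)$ with slope zero along $G$.

Call $K$ *admissible* if $K_G$ is $\mathbb F$-generated for every face $G$ of $C$. The polyhedron $P$ is admissible. The two steps of the proof are the following.

**Proposition 2.** *If $K$ is admissible, then $(K_G)^{CG}$ is $\mathbb F$-generated for every $G$.*

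**Proposition 3.** *If $K^{CG}$ is full-dimensional, then $(K^{CG})_G=(K_G)^{CG}$ for every $G$.*

They show that a full-dimensional closure of an admissible set is admissible. Under the hypothesis of Theorem 2(b), $P^{(k-1)}$ is therefore admissible. Proposition 2 with $G=\{0\}$ then finishes the proof.

### 3.2 The First Step

**Lemma 8.** *Let $K$ be admissible, and let $E$ be an affine subspace spanned by cuts of $K$. Then $\mathcal I(D(K)\cap E)$ is $\mathbb F$-generated.*

*Proof.* Take $z^0\in\operatorname{relint}(D(K)\cap E)$, and let $G$ be the face of $C$ along which $z^0$ has slope zero. All elements of $E$ then have slope zero along $G$, so $D(K)\cap E=D(K_G)\cap E$.

Let $\Sigma$ be the compact set of unit vectors in $\operatorname{cl}\operatorname{cone}(K_G\times\{1\})$ that are orthogonal to $G\times\{0\}$. For $s=(y,h)\in\Sigma$ and $z=(\alpha,\beta)\in E$, put
$$\varphi_s(z)=h(\beta+1)-\alpha y .$$
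We have $\varphi_s(z^0)>0$ for all $s$. If $h>0$, this holds because $y/h\in K_G$. If $h=0$, it holds because $y$ lies in $C+\operatorname{span}G$ but not in $\operatorname{span}G$. Moreover, if $z\in E$ satisfies $\varphi_s(z)>0$ for all $s$, then these values have a positive lower bound, and so $z\in D(K_G)$.

Fix $x\in\mathcal I(D(K)\cap E)$. Consider the compact family of affine functions on $E$ consisting of the $\varphi_s$, the function $z\mapsto-z(x)$, and the constant $1$. They are not all positive at any point of $E$.

It follows that the zero function lies in their convex hull. Otherwise some linear functional would be positive on the whole family. Being positive on the constant $1$, it would be a positive multiple of evaluation at a point of $E$.

Thus there are nonnegative coefficients, not all zero, such that
$$\mu\, z(x)=\mu_0+\sum_{i=1}^l\mu_i\varphi_{s_i}(z)\qquad(z\in E).\tag{3}$$
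Evaluating at $z^0$ gives $\mu>0$.

Write $s_i=(y_i,h_i)$. Choose a finite nonempty set $V\subseteq K_G\cap\mathbb F^n$ whose convex hull contains $y_i/h_i$ whenever $h_i>0$. Let
$$Q=\operatorname{conv}V+C+\operatorname{span}G\subseteq K_G .$$
Each $z\in D(Q)\cap E$ satisfies $\varphi_{s_i}(z)\ge0$ for all $i$. Hence (3) gives
$$x\in\mathcal I(D(Q)\cap E)\subseteq\mathcal I(D(K)\cap E).$$
By (1), the middle set is a polyhedron over $\mathbb F$. So $x$ is a convex combination of $\mathbb F$-points of $\mathcal I(D(K)\cap E)$. □

*Proof (of Proposition 2).* Let $x\in(K_G)^{CG}$, and let $F$ be the smallest face of $K_G$ containing $x$. By (2), $H(x)\subseteq\operatorname{aff}F$. Apply Proposition 1 to $K_G$.

Each resulting subspace $E_j$ is spanned by cuts of $K$ with slope zero along $G$. So $D(K_G)\cap E_j=D(K)\cap E_j$. By Lemma 8 and (2), each set $\mathcal I(D(K_G)\cap E_j)$ contains a neighborhood of $x$ in $H(x)$. There are finitely many of them, so $(K_G)^{CG}$ contains such a neighborhood too. Now apply (2). □

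### 3.3 The Second Step

*Proof (of Proposition 3).* The set $(K_G)^{CG}$ is closed, contains $K^{CG}$, and is invariant under translation by $\operatorname{span}G$. So it contains $(K^{CG})_G$ and is full-dimensional. It remains to show that each of its interior points $x$ lies in $K^{CG}+\operatorname{span}G$.

Since $\operatorname{int}K_G=\operatorname{int}K+\operatorname{span}G$, we may assume $x\in\operatorname{int}K$. Then $x$ violates only finitely many cuts of $K$. None of them is a cut of $K_G$, so each has positive slope along a fixed $g\in\operatorname{relint}G$. The other cuts have nonnegative slope along $g$. Hence $x+tg\in K^{CG}$ for large $t$. □

This completes the proof of Theorem 2.

## 4 Polyhedrality and Rationality

### 4.1 Integer Points on the Edges

Lemma 6(a) handles faces whose recession cone or affine hull is rational. Under the hypothesis of Theorem 3(a), every other face needs at most one cut.

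**Lemma 9.** *Let $F$ be a face of $P$ such that neither $\operatorname{rec}F$ nor $\operatorname{aff}F$ is rational. Suppose $V$ consists of one integer point from each irrational edge of $F$. Then*
$$P^{CG}\cap F=\operatorname{conv}V+\operatorname{rec}F,$$
*and this set is obtained from $F$ by adding at most one cut.*

*Proof.* Every extreme ray of the recession cone of a pointed polyhedron is the direction of an unbounded edge. Hence $V\ne\emptyset$. Put $I=\operatorname{conv}V+\operatorname{rec}F\subseteq P^{CG}\cap F$.

*Claim.* If $z\ge0$ on $I$, and $z$ has slope zero along an irrational extreme ray $r$ of $\operatorname{rec}F$, then $z\ge0$ on $F$.

Indeed, $z$ attains its minimum over $F$ on a face whose recession cone has $r$ as an extreme ray. That face has an edge parallel to $r$, so it contains a point of $V$. This proves the claim.

Applying the claim to $\pm z$ for functions $z$ vanishing on $I$, we get $\operatorname{aff}I=\operatorname{aff}F$. If $I=F$ we are done. Otherwise, let $z\ge0$ define a facet of $I$ and be violated somewhere in $F$.

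By the claim, $z$ has positive slope along every irrational extreme ray of $\operatorname{rec}F$. The facet is thus generated by integer points and rational rays. Its affine hull is rational and has codimension one in the irrational space $\operatorname{aff}F$, so it equals $R_F$. Consequently there is only one such facet, and
$$I=F\cap\{z\ge0\},\qquad W_F=L_F+\mathbb Rz .$$
For small $\varepsilon>0$, Lemma 5 applies to $\varepsilon z$. It gives a cut that agrees on $F$ with a positive multiple of $z$. □

*Proof (of Theorem 3(a)).* Suppose no finite set of cuts suffices. Enumerate all cuts, and choose a cut $z_i$ that is not implied by $P$ and the first $i$ cuts. Then, for every finite set $A$ of cuts,
$$z_i\text{ is not valid for }P\cap\mathcal I(A)\text{ once }i\text{ is large.}\tag{4}$$

Pass to a subsequence along which the value at each vertex of $P$, and the slope along each extreme ray of $\operatorname{rec}P$, is either bounded or tends to $+\infty$. Let $F$ be the polyhedron generated by the vertices and rays of the first kind. Each $z_i$ is negative at some vertex, so $F\neq\emptyset$.

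The restrictions of the $z_i$ to $\operatorname{aff}F$ are bounded, so they have bounded extensions $b_i$ to $\mathbb R^n$. For large $i$, the function $z_i-b_i$ is nonnegative on $P$ with zero set $F$. Hence $F$ is a face. Also, $z_i(y)\to\infty$ for each $y\in P\setminus F$.

We next find a finite set $A$ of cuts such that infinitely many $z_i$ are valid for $F\cap\mathcal I(A)$.

- If $\operatorname{rec}F$ or $\operatorname{aff}F$ is rational, start with the cuts from Lemma 6(a). If $R_F$ is empty, they suffice. Otherwise infinitely many $z_i$ have the same restriction to $R_F$, and we add one of these to $A$.
- In the remaining case, take the set of at most one cut from Lemma 9.

The polyhedron $P\cap\mathcal I(A)$ has finitely many vertices. The selected $z_i$ are nonnegative at the vertices in $F$, and tend to $+\infty$ at the others. They also have nonnegative slope along $\operatorname{rec}P$. So they are eventually valid for $P\cap\mathcal I(A)$, contradicting (4).

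Finally, let $x$ be a vertex of $P^{CG}$, and let $F$ be the smallest face of $P$ containing it. Either Lemma 6(a) and (b) show that $x$ is rational, or Lemma 9 shows that $x$ is integral. □

*Proof (of Theorem 3(b)).* By (H), every nonconstant cut has positive slope along every irrational extreme ray of $\operatorname{rec}P$.

Let $x$ be an exposed point of $P^{CG}$, and let $F$ be the smallest face of $P$ containing it. By Lemma 6(b), it is enough to show $x\in R_F$. If $\operatorname{rec}F$ is rational, this follows from Lemma 6(a). So suppose $\operatorname{rec}F$ has an irrational extreme ray $r$.

By Lemma 3, an inequality exposing $x$ has the form $\sum_j\lambda_jz_j+\pi$, where $\lambda_j>0$, the $z_j$ are cuts, and $\pi$ is valid for $P$. All terms vanish at $x$, so $\pi$ vanishes on $F$. The sum has positive slope along $r$, so some $z_j$ is nonconstant.

Lemma 5 now applies to $z_j+w$ for every small $w\in W_F$. Indeed, its slope is positive along the irrational extreme rays, and $W_F$ has slope zero along the rational rays of $\operatorname{rec}F$. We obtain $w(x)\ge0$ for all small $w\in W_F$. Hence $x\in R_F$.

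For the last assertion, sufficiency is part (a). Conversely, suppose $P^{CG}$ is a polyhedron. Let $F$ be an irrational edge of $P$ with direction $r$, and let $\pi$ be valid for $P$ with zero set $F$. The minimum $\mu\ge0$ of $\pi$ over $P^{CG}$ is attained.

Decompose $\pi-\mu$ by Lemma 3. Its slope along $r$ is zero, so only constant cuts occur. Thus $\pi-\mu$ is valid for $P$, which forces $\mu=0$. So $F$ meets $P^{CG}$, and Lemma 6(c) gives an integer point on $F$. □

### 4.2 A Prescribed Recession Cone

*Proof (of Theorem 1(a)).* For rational $C$, apply Theorem 3(a).

Let $n\le2$, let $x$ be an extreme point of $P^{CG}$, and let $F$ be the smallest face of $P$ containing it. If $\operatorname{rec}F$ or $\operatorname{aff}F$ is rational, then $x$ is rational by Lemma 6(a) and (b). Otherwise $F$ is an irrational edge. It contains an integer point by Lemma 6(c), so $x$ is integral by Lemma 9.

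Every face of $P^{CG}$ contains an extreme point, hence a rational point. By Lemma 7, the extreme points have no accumulation point. □

*Proof (of Theorem 1(b)).* Let $r$ generate an irrational extreme ray of $C$. The vectors in $r^\perp$ that have negative inner product with all other extreme rays form a nonempty open convex cone in $r^\perp$. As $n\ge3$, it contains two linearly independent vectors $\alpha^1,\alpha^2$.

At most one rational plane contains $r$, since two would intersect in a rational line. Choose a primitive integer vector $e$, outside this plane if it exists, with $\alpha^1e>0>\alpha^2e$. Some positive combination $\alpha$ of $\alpha^1$ and $\alpha^2$ is orthogonal to $e$.

Let $Y$ consist of $n+1$ affinely independent integer points with $\alpha y<0$, and put
$$P=\operatorname{conv}(\{r,2e\}\cup Y)+C .$$
The integer hull of $P$ is full-dimensional, and $\alpha$ is maximized on the face
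$$F=\operatorname{conv}\{r,2e\}+\mathbb R_+r .$$
By the choice of $e$, we have $R_F=\mathbb Re$. Consider the irrational point $x=e+r\in\operatorname{relint}F$.

*The point $x$ lies in $P^{CG}$.* Let $z$ be a cut. Both $x+e$ and $x-e$ lie in $F$. If the integer $z'(e)$ is nonzero, then
$$z(x)\ge1+\min\{z(x+e),z(x-e)\}>0 .$$
If $z'(e)=0$, then $z(x)=z(2e)+z'(r)\ge0$, because $2e$ is an integer point of $P$. This also shows that every cut tight at $x$ has slope zero along $r$.

*The point $x$ is extreme.* Use coordinates $(a,t)$ for the point $ae+tr$. The vertices of $F$ are $(0,1)$ and $(2,0)$, and $x=(1,1)$. Since $e$ is primitive and $R_F=\mathbb Re$, each function $a+st-j$ with $s\in\mathbb R$ and $j\in\mathbb Z$ is the restriction of an element of $\mathbb Z^{n+1}+W_F$.

Lemma 5 applies for $j=1$, $s>0$, and for $j=2$, $s>1$. Taking limits, $P^{CG}\cap F$ satisfies
$$a\ge1,\qquad a+t\ge2 .$$
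Both are tight at $x$. So $x$ is extreme in the face $P^{CG}\cap F$ of $P^{CG}$.

*The point $x$ is not exposed.* An inequality valid for $P$ and tight at $x$ vanishes on $F$. A cut tight at $x$ has slope zero along $r$. By Lemma 3, every inequality valid for $P^{CG}$ and tight at $x$ is therefore tight at $x+r$.

By Straszewicz's theorem [10, Theorem 18.6], every extreme point of a closed convex set is a limit of exposed points. So $x$ is a limit of other extreme points. □

The construction also works for cones satisfying (H). Thus, for $n\ge3$, "exposed" cannot be replaced by "extreme" in Theorem 3(b).

### 4.3 A Prescribed Matrix

For fixed $M$, the equation $M_ix=d_i$ has a rational solution for only countably many $d_i$. So the equivalence in Theorem 4 follows from parts (a) and (b).

*Proof (of Theorem 4(a)).* Suppose $x\in P_d^{CG}$ and $M_ix=d_i$. Put $\pi=(M_i,d_i)$. Since the equation has no rational solution, every rational vector orthogonal to $\pi$ has last coordinate zero. So the smallest rational subspace containing $\pi$ is $W=U_i\times\mathbb R$.

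By regularity, we can choose $\alpha$ in the interior of $U_i\cap B$ relative to $U_i$. For each $r\in\operatorname{rec}P_d$, either $\alpha r<0$ or $r$ is orthogonal to $U_i$. Hence Lemma 5 applies to $z=(\varepsilon\alpha,-\frac12)$ for small $\varepsilon>0$. But $z(x)<0$ for small $\varepsilon$, a contradiction. Thus $P_d^{CG}\subseteq\operatorname{int}P_d$.

Let $X$ be a rational polytope such that $T=P_d^{CG}\cap X$ is nonempty. Cover the compact set $T$ by finitely many open balls in $\operatorname{int}P_d$, in each of which only finitely many cuts are violated. Let $A$ be the set of all these cuts. The convex set $X\cap\mathcal I(A)$ contains $T$ and coincides with it on a neighborhood of $T$. So the two sets are equal. □

*Proof (of Theorem 4(b)).* We first show that there is $\eta>0$ such that every nonzero $\alpha\in B\cap\mathbb Z^n$ has distance at least $\eta$ from the line $\mathbb RM_i$.

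Integer vectors outside the rational subspace $U_i$ are bounded away from it. The integer vectors in $U_i\cap B$ span a proper rational subspace $U'$ of $U_i$, and $M_i\notin U'$ by the minimality of $U_i$. The distance to $\mathbb RM_i$ is therefore a norm on $U'$, and so is bounded below on its nonzero integer vectors.

Now consider the nonempty open set of those $d$ for which some $x$ satisfies
$$M_ix=d_i,\qquad M_jx<d_j-\|M_j\|/\eta\quad(j\ne i).$$
Let $z=(\alpha,\beta)$ be a nonconstant cut of $P_d$. Then $\alpha\in B$, so there is a unit vector $u\perp M_i$ with $\alpha u\ge\eta$. Since $x+u/\eta\in P_d$, we get
$$z(x)\ge z(x+u/\eta)+1>0 .$$
Hence $x\in P_d^{CG}$.

The face of $P_d^{CG}$ in the hyperplane $M_ix=d_i$ is thus nonempty. It contains no line, so it has an extreme point. For almost all $d$, the hyperplane has no rational point. □

For instance, the first row of the system $x_2\ge\sqrt2x_1+\gamma$, $x_3\ge x_1$, $x_3\ge-x_1$ is not regular.

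**Remark.** The conclusion of Theorem 4(a) is only local. Take $P=\{x\in\mathbb R^2\mid x_2\ge\sqrt2|x_1|+\sqrt3\}$. Its closure lies in $\operatorname{int}P$ by Theorem 4(a), but is not a polyhedron by Theorem 3(b). So the assertion in [12, Theorem 4], that a closure avoiding the boundary is polyhedral, needs an additional hypothesis for unbounded sets. We have not used that assertion.

## 5 Epilogue

An irrational recession cone affects the CG closure at finite points as well as at infinity. From dimension three on, it can produce irrational extreme points and make extreme points accumulate. Even so, on the relative interior of each face of a polyhedron, the closure is locally a polyhedron over the field of the data.

Two limitations remain. We do not know whether Theorem 2(b) holds for $k\ge2$ without full-dimensionality. Also, when (H) fails, the edge condition of Theorem 3 is sufficient for polyhedrality but not necessary, and we have not given a condition that is both.
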